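# Global Convergence and Relaxation Time of Particle Swarm Optimization with a Fixed Swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-discrete, memoryless Particle Swarm Optimization (PSO) algorithm with noise floor $\sigma_0$. Borghi, Huang and Kim bounded its mean-square error at one prescribed iteration, for a swarm whose size grows with the accuracy and whose initial law charges every neighborhood of the minimizer. We prove that a swarm of fixed size, started anywhere, reaches mean-square error $O(\sigma_0^2)$ and keeps it at all later times. The objective must be regular near its minimizer and at infinity, and may be any continuous landscape in between. The time required is of order $\sigma_0^{-\kappa}$, up to an arbitrarily small loss in the exponent, where $\kappa$ is the zero of the moment Lyapunov exponent of a stagnated particle. The error level, the exponent and our explicit noise threshold are optimal. The proof does not use a mean-field limit.

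**Keywords:** particle swarm optimization, finite particle systems, metastability, random matrix products, global optimization

## 1 Introduction

This paper asks whether a particle swarm of a given size finds the global minimizer $x^\star$ of a nonconvex function $\mathcal E:\mathbb R^d\to\mathbb R$, how long this takes, and whether the swarm stays there. We consider the regularized form of PSO [19] introduced in [5]:

$$
\begin{cases}
X^i_{n+1}=X^i_n+V^i_{n+1},\\
V^i_{n+1}=(1-\gamma)V^i_n+\lambda(m_n-X^i_n)+\sigma\big(\sigma_0+|m_n-X^i_n|\big)\xi^i_n,
\end{cases}\qquad i=1,\dots,N. \tag{1.1}
$$

The $\xi^i_n$ are independent standard Gaussian vectors, independent of the initial data. The consensus point is $m_n=\sum_i\omega^i_nX^i_n$, with probability weights $\omega^i_n\propto e^{-\alpha\mathcal E(X^i_n)}$. We allow $\alpha=\infty$, in which case $m_n$ is the best current position $g_n$, with ties broken by index. The error and the size of the initial data are measured by

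$$
\mathrm{Err}_n=\mathbf E\Big[\frac1N\sum_i|X^i_n-x^\star|^2+|m_n-x^\star|^2\Big],\qquad
E_0=2+\frac1N\sum_i\mathbf E\big[|X^i_0-x^\star|^3+|V^i_0|^3\big].
$$

Bounds on $\mathrm{Err}_n$ also control the empirical mean $\bar X_n$ and the velocities $V^i_n=X^i_n-X^i_{n-1}$.

### 1.1 Literature review

Classical analyses of PSO freeze the attractor, which is called stagnation. Second-moment stability regions under stagnation are derived in [18, 23], and [16] uses random matrix products. Blackwell and Bratton [4] observed that a stagnated particle makes bursts on all scales, and attributed the resulting power-law tails to multiplicative noise. The underlying theory goes back to Kesten [20]. Lehre and Witt [21] showed that added noise gives finite expected hitting times on some functions.

Convergence to global minimizers has mostly been studied through mean-field limits, for PSO in [11, 17] and for Consensus-Based Optimization (CBO) in [22, 9]. The closest work is that of Borghi, Huang and Kim [5]. They assume small noise and i.i.d. initial data with $x^\star$ in the support of the positions. For suitable $\alpha$ and $\sigma_0$, their Theorem 3 gives

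$$
\mathbf E|\bar X_{n_T}-x^\star|^2\le C_{\rm MFA}/N+C\varepsilon \tag{1.2}
$$

at one iteration $n_T\asymp\log(1/\varepsilon)$. The constant $C_{\rm MFA}$ depends on $n_T$ and $\alpha$, and hence on $\varepsilon$.

Several results reach longer times or finite swarms. Bianchi, Dragomir and Priser [3] bound the error at all large times for clipped first-order CBO with constant noise and vanishing steps. Their swarm must grow with the accuracy. Constant-noise variants of CBO are analyzed in [8], with finite-horizon particle approximations in [14]. Uniform-in-time propagation of chaos is proved in [10, 12]. For finite swarms, [6] proves a dichotomy between consensus and optimization, and [15] bounds the essential infimum of the limiting energy for well-prepared data. We know of no earlier all-time error bound for (1.1), and no earlier determination of its relaxation time.

### 1.2 Our contribution

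We work under the condition

$$
0<\gamma<2,\qquad 0<\lambda<4-2\gamma,\qquad 0<d\sigma^2\Sigma<1,\qquad\text{where }\ \Sigma=\frac{2-\gamma}{\gamma\lambda(4-2\gamma-\lambda)}. \tag{P}
$$

This is the whole mean-square stability region under stagnation. It contains the region of [5], whose noise condition forces $d\sigma^2<1/24$. For comparison, at $(\gamma,\lambda)=(0.6,0.8)$ condition (P) allows $d\sigma^2<24/35$.

The argument has three steps.

- **Energy decay with a penalty for collapse.** Near $x^\star$ and near infinity, either the swarm contracts towards $x^\star$ or selection spreads it out. One functional captures both effects. Penalizing a step size that is too small is an idea from the drift analysis of evolution strategies [1].
- **Persistence.** We multiply the functionals of $k$ disjoint sub-swarms. This shows that the swarm leaves $x^\star$ at rate $O(\sigma_0^{2k})$.
- **Escape by bursts.** Wherever the swarm is stuck, a burst frees it at rate almost $\sigma_0^\kappa$. Here $\kappa\in(2,\infty)$ depends only on $(d,\gamma,\lambda,\sigma)$. For large $k$, escape from traps is much faster than escape from $x^\star$.

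The main result is Theorem 1. For every $p>\kappa$ there is a swarm size $N_0$, independent of $\sigma_0$ and of the initial data, such that for each $N\ge N_0$, small $\sigma_0$ and large $\alpha$,

$$
\mathrm{Err}_n\le C\sigma_0^2\qquad\text{for all }n\ge\sigma_0^{-p}+C\log E_0 .
$$

Compared with (1.2), there is no finite-$N$ error term, no terminal time and no support condition. Theorem 2 shows that the statement fails for $p<\kappa$ if $\mathcal E$ has a second regular local minimizer, and that it fails beyond the threshold in (P).

Our hypothesis on $\mathcal E$ is stronger than that of [5] near $x^\star$ and at infinity, and weaker in between. Proposition 4 covers all objectives allowed in [5], and improves $1/N$ in (1.2) to $e^{-cN}$. We do not estimate $N_0$, which depends on $p$, the parameters, the dimension and $\mathcal E$.

## 2 Contractivity of the finite swarm via a penalized functional

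Assume (P), and normalize $x^\star=0$ and $\mathcal E(0)=0$. Constants $c,C$ may depend on $d,\gamma,\lambda,\sigma,\mathcal E$, and on the exponent $p$ once it is fixed. They never depend on $N$, $\sigma_0$, $\alpha$, the state, or the parameter $M$ introduced below. Further dependence is shown by a subscript, as in $C_N$. We write $\mathbf P_n,\mathbf E_n$ for conditioning on the history $\mathcal F_n$ of the swarm, $\|Y\|_{q,n}=(\mathbf E_n|Y|^q)^{1/q}$, and $\mathbb B(x,r)$ for closed balls.

Put $w=1-\gamma$, $\tau=2-\gamma-\lambda$ and $X^i_{-1}=X^i_0-V^i_0$. The state of a particle is $Z^i_n=(X^i_n,wX^i_{n-1})\in\mathbb V$, where $\mathbb V=\mathbb R^{2d}$ if $w\ne0$ and $\mathbb V=\mathbb R^d\times\{0\}$ if $w=0$. Define $A(x,y)=(\tau x-y,wx)$, $\iota x=(x,0)$ and $\pi(x,y)=x$. Then (1.1) becomes

$$
Z^i_{n+1}=AZ^i_n+\iota(\lambda m_n+\sigma a^i_n\xi^i_n),\qquad X^i_{n+1}=\mu^i_n+\sigma a^i_n\xi^i_n, \tag{2.1}
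$$

with amplitude $a^i_n=\sigma_0+|X^i_n-m_n|$ and predicted position $\mu^i_n=\pi AZ^i_n+\lambda m_n$.

### 2.1 The stagnated dynamics and the consensus point

When $m_n=0$ and $\sigma_0=0$, one step of (2.1) has the law of $z\mapsto\mathcal Az$. Here $\mathcal A=A+\sigma\iota G\pi$, and $G$ is a $d\times d$ matrix with independent standard Gaussian entries. Let $\Pi_n$ be a product of $n$ independent copies of $\mathcal A$ acting on $\mathbb V$, and set

$$
\Lambda(p)=\lim_{n\to\infty}\tfrac1n\log\mathbf E\|\Pi_n\|_{\rm op}^p .
$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** (a) There are a norm $\|\cdot\|$ on $\mathbb V$ and $\rho\in(0,1)$ with $\|z\|\ge|\pi z|$ and $\mathbf E\|\mathcal Az\|^2\le\rho^2\|z\|^2$.

(b) The function $\Lambda$ has a unique positive zero $\kappa$, and $\kappa>2$.

(c) If $2\le p<\kappa$, there are a norm $|\cdot|_*$ and $\rho_*<1$ with $\mathbf E|\mathcal Az|_*^p\le\rho_*^p|z|_*^p$. If $p>\kappa$, there are a norm $|\cdot|_*$ and $\rho_*>1$ for which the reverse inequality holds.

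**Assumption 1.** The function $\mathcal E$ is continuous. There are $\beta,L\ge1$ and $0<r_0\le1\le R_0$ such that the following hold, with $\phi(r)=r^\beta$ for $r\le1$ and $\phi(r)=r^2$ for $r\ge1$.

1. $L^{-1}\phi(|x|)\le\mathcal E(x)\le L\phi(|x|)$ for all $x$.
2. On $\mathcal R=\{0<|x|<r_0\}\cup\{|x|>R_0\}$, the function $\mathcal E$ is $C^1$, and
$$\langle\nabla\mathcal E(x),x\rangle\ge L^{-1}\phi(|x|),\qquad |x|\,|\nabla\mathcal E(x)|\le L\phi(|x|).$$

On the annulus $r_0\le|x|\le R_0$ this asks only for continuity and positivity. The Rastrigin function is an example. So is any $C^2$ function with a unique, nondegenerate global minimizer that differs from a positive definite quadratic by a Lipschitz function.

Unless stated otherwise, we impose Assumption 1 and

$$
0<\sigma_0\le1,\qquad N^4\sigma_0^{-\max(\beta,2)}\le\alpha\le\infty . \tag{2.2}
$$

**Lemma 2.** Let $K=4L^2$ and $N^3\ge2L$.

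(a) We have $|g_n|\le L^2\min_i|X^i_n|$ and $|m_n|\le K(\sigma_0+\min_i|X^i_n|)$.

(b) Outside an event of $\mathbf P_n$-probability at most $C/N$, the following holds: if $|g_{n+1}|\le r_0/K$ or $|g_{n+1}|\ge KR_0$, then $|m_{n+1}-g_{n+1}|\le K\sigma_0$.

### 2.2 Energy decay outside traps

A *group* is a set $I\subset\{1,\dots,N\}$ with $|I|\ge16\sqrt N$. For a group, put

$$
e_n=\Big(\frac1{|I|}\sum_{i\in I}\|Z^i_n\|^2\Big)^{1/2},\qquad B_n=e_n+C_0(|m_n|+\sigma_0).
$$

The point $m_n$ is always computed from the whole swarm. Note that $\big|a^i_n-|X^i_n|\big|\le\sigma_0+|m_n|$. Hence Lemma 1(a) and Minkowski's inequality let us fix $C_0\ge1$ so that the first bound below holds:

$$
\|e_{n+1}\|_{2,n}\le\rho B_n,\qquad\|e_{n+1}\|_{q,n}\le C_qB_n\quad(q\ge2),\qquad B_{n+1}\le C(e_{n+1}+\sigma_0). \tag{2.3}
$$

The second bound is Minkowski's inequality in $L^{q/2}$ applied to $e_{n+1}^2$. The third is Lemma 2(a).

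The *core* of $I$ consists of the $i\in I$ with $\|Z^i_n\|\le4e_n$. It omits at most $|I|/16$ indices. Its members satisfy $|\mu^i_n|+a^i_n\le C_1B_n$ for a constant $C_1\ge1$.

Let $\ell=\lceil|I|/4\rceil$. For $\theta\in(0,1)$, to be chosen, define

$$
Q_n=\min_{J\subset I,\ |J|=\ell}\ \prod_{j\in J}\Big(1\vee\frac{B_n}{a^j_n}\Big)^{1/\ell},\qquad U_n=B_n^2Q_n^\theta .
$$

The penalty $Q_n$ is large when most amplitudes are small compared with the distance to $x^\star$. Since $a^j_n\ge\sigma_0$ and $B_n\ge\sigma_0$,

$$
B_n^2\le U_n\le B_n^3/\sigma_0. \tag{2.4}
$$

Write $\chi(x)=x^2(1\vee x)^\theta$. This function is increasing, and $\chi(x)\le x^2+\theta x^3$.

**Lemma 3.** Let $J$ attain the minimum in $Q_n$. There are a constant $C_2$, independent of $\theta$, and a random variable $\Delta\ge1$ with $\|\Delta\|_{\ell/2,n}\le C_2/2$ such that the following holds. If $h\ge1$ and $s\ge0$ of the indices $j\in J$ satisfy

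$$
1\vee(B_n/a^j_{n+1})\le h^{-1}\big(1\vee(B_n/a^j_n)\big), \tag{2.5}
$$

then $U_{n+1}\le\chi(B_{n+1}/B_n)\,\big(\Delta h^{-(s-1)^+/\ell}\big)^\theta\,U_n$.

*Proof.* Fix $j_0\in I\setminus J$. Given $i\in J\cup\{j_0\}$ and $j\in J$, put $j'=j$ if $j\ne i$, and $j'=j_0$ if $j=i$. Define

$$
\Delta_{ij}=1\vee\frac{2a^j_n}{|X^{j'}_{n+1}-X^i_{n+1}|},\qquad\Delta=\max_i\prod_{j\in J}\Delta_{ij}^{1/\ell}.
$$

We have $\sup_y\mathbf E|y+\sigma\xi|^{-1/2}<\infty$. For fixed $i$, integrate first over $\xi^j_n$ for $j\in J\setminus\{i\}$, and then over $\xi^i_n$. This gives $\mathbf E_n\prod_j\Delta_{ij}^{1/2}\le C^\ell$. Hence $\mathbf E_n\Delta^{\ell/2}\le(\ell+1)C^\ell$, which is the moment bound.

Now let $i$ be the member of $J\cup\{j_0\}$ nearest to $m_{n+1}$. Then $a^{j'}_{n+1}\ge\frac12|X^{j'}_{n+1}-X^i_{n+1}|$, so

$$1\vee(B_n/a^{j'}_{n+1})\le\Delta_{ij}\big(1\vee(B_n/a^j_n)\big).$$

Test the minimum in $Q_{n+1}$ with the set $\{j':j\in J\}$. For the indices $j\ne i$ that satisfy (2.5), use (2.5) in place of the last bound. Replacing $B_n$ by $B_{n+1}$ costs a factor $1\vee(B_{n+1}/B_n)$. ∎

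Taking $s=0$ and using (2.3), we obtain for every $q\ge2$ and all large $N$

$$
\|U_{n+1}\|_{q,n}\le C_qU_n. \tag{2.6}
$$

Let $\eta,M>0$ and $0<r_1<R_1$. A particle $i$ of the whole swarm is *near* for the group $I$ if

$$
a^i_n\le C_1B_n\qquad\text{and}\qquad|\mu^i_n|\le\eta B_n+Ma^i_n .
$$

The group is *trapped* if $r_1\le B_n\le R_1$ and fewer than $\sqrt N$ particles are near. Below, $o(1)$ tends to zero as $N\to\infty$ for fixed $M$, uniformly in the group, the state, $\sigma_0$ and $\alpha$.

**Proposition 1 (Energy decay).** There are constants $\eta,\theta,\vartheta\in(0,1)$, $r_1<R_1$, $C_3$ and $M_0$ such that the following holds for every $M\ge M_0$. If $I$ is not trapped at time $n$, there is a random variable $\hat U\ge0$, depending only on $\mathcal F_n$ and $(\xi^i_n)_{i\in I}$, with

$$
\mathbf E_n\hat U\le\vartheta U_n+C_3\sigma_0^2,\qquad\mathbf P_n(U_{n+1}>\hat U)=o(1).
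$$

*Proof.* Set $\eta=(1-\rho)/(8C_0K)$, $r_1=r_0/(K^2C_1)$ and $R_1=2K^2R_0/\eta$. We drop the index $n$ from $B$, $\mu^j$ and $a^j$. By Lemma 3, $\mathbf P_n(\Delta>C_2)\le2^{-\ell/2}=o(1)$.

**Step 1: at least $\sqrt N$ particles are near.** For a near particle $i$, the ball $\mathbb B(0,2\eta B)$ contains a ball of radius $\eta a^i/C_1$ centered within $Ma^i$ of $\mu^i$. The particle therefore lands in $\mathbb B(0,2\eta B)$ with probability at least $c_M>0$. With probability $1-o(1)$ some particle does so, and then Lemma 2(a) gives

$$
\frac{B_{n+1}}B\le x:=\frac{e_{n+1}+C_0(K+1)\sigma_0}B+\frac{1-\rho}4 .
$$

By Lemma 3 we may take $\hat U=C_2^\theta\chi(x)U_n$. By (2.3), $\|x\|_{3,n}\le C$. If $B\ge4C_0(K+1)\sigma_0/(1-\rho)$, then also $\|x\|_{2,n}\le(1+\rho)/2$, and

$$
\mathbf E_n\hat U\le C_2^\theta\Big(\frac{(1+\rho)^2}4+C\theta\Big)U_n=:\vartheta U_n .
$$

Fix $\theta$ so small that $\vartheta<1$. For smaller $B$, (2.4) gives $\mathbf E_n\hat U\le CU_n\le C_3\sigma_0^2$.

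**Step 2: fewer than $\sqrt N$ particles are near.** Now $B\notin[r_1,R_1]$. Let $J$ be as in Lemma 3, and let $J_1$ consist of its core members that are not near. Then $|J_1|\ge\ell-|I|/8\ge\ell/2$, and

$$
\eta B+Ma^j<|\mu^j|\le C_1B\qquad(j\in J_1). \tag{2.7}
$$

By the choice of $r_1$ and $R_1$, the ball $\mathbb B(\mu^j,|\mu^j|/2)$ lies in $\mathcal R$. On this ball, both $|\nabla\mathcal E|$ and the radial derivative of $\mathcal E$ are comparable to $\phi(|\mu^j|)/|\mu^j|$. Put $y^j=\mu^j-\frac14Ma^j\mu^j/|\mu^j|$. For a small constant $c_1\le1/4$ it follows that

$$
\max_{\mathbb B(y^j,\,c_1Ma^j)}\mathcal E<t_j:=\min_{\mathbb B(\mu^j,\,c_1Ma^j)}\mathcal E .
$$

Order $J_1$ by the values $t_j$, and split it into a lower half $J^-$ and an upper half $J^+$, with $|J^+|=\lceil|J_1|/2\rceil$. Each $i\in J^-$ lands in $\mathbb B(y^i,c_1Ma^i)$ with probability at least $c_M$. With probability $1-o(1)$ one of them does, and the conclusion of Lemma 2(b) holds. In that case $\mathcal E(g_{n+1})<t_j$ for all $j\in J^+$, and therefore $|g_{n+1}-\mu^j|>c_1Ma^j$. Moreover, $|g_{n+1}|\le\frac32L^2C_1B$.

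We claim that, for $M\ge2K/c_1$,

$$
|m_{n+1}-\mu^j|\ge c_1Ma^j/2\qquad(j\in J^+).
$$

If $|g_{n+1}|\notin(r_0/K,KR_0)$, this follows from Lemma 2(b) and $\sigma_0\le a^j$. Otherwise the bound on $|g_{n+1}|$ excludes $B<r_1$, so $B>R_1$. Then $|m_{n+1}|\le2K^2R_0\le\eta B$, and the claim follows from (2.7).

Take $M_0$ so large that $\mathbf P(\sigma|\xi|\le c_1M_0/4)\ge3/4$. With probability $1-o(1)$, at least half of the $j\in J^+$ have $\sigma|\xi^j_n|\le c_1M/4$, and hence $a^j_{n+1}\ge c_1Ma^j/4$. By (2.7) they also have $B/a^j\ge M/C_1$. So at least $\ell/8$ indices satisfy (2.5) with $h=M\min(c_1/4,1/C_1)$. By Lemma 3 and (2.3), for large $N$ we may take

$$
\hat U=\chi\big(C(e_{n+1}+\sigma_0)/B\big)\,(C_2h^{-1/10})^\theta\,U_n .
$$

Then $\mathbf E_n\hat U\le CM^{-\theta/10}U_n\le\vartheta U_n$, once $M_0$ is large enough. ∎

From now on $e_n,B_n,Q_n,U_n$ refer to the whole swarm, and $\mathcal T$ is the set of states in which it is trapped. Put $\vartheta_1=(1+\vartheta)/2$ and $\vartheta_2=(1+\vartheta_1)/2$. Define the target set

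$$
\mathcal G=\{U\le C_4\sigma_0^2\},\qquad C_4=\max\{C_0^3,\ 2C_3/(1-\vartheta_1)\}.
$$

**Corollary 1.** Let $M\ge M_0$, and let $N$ be large, depending on $M$.

(a) In every state, $\mathbf E_nU_{n+1}\le\vartheta_1U_n+C_3\sigma_0^2+C\sigma_0^{-1}\mathbf 1_{\mathcal T}$.

(b) Outside $\mathcal T\cup\mathcal G$ we have $\mathbf E_nU_{n+1}\le\vartheta_2U_n$. The hitting time $S$ of $\mathcal T\cup\mathcal G$ satisfies $\mathbf P_0(S>t)\le\vartheta_2^tU_0/\sigma_0^2$.

(c) On $\mathcal T$, at least $7N/8$ particles satisfy (2.7), and $U\ge r_1^2(M/C_1)^{\theta/2}$.

*Proof.* Outside $\mathcal T$, Proposition 1, (2.6) and the Cauchy–Schwarz inequality give $\mathbf E_nU_{n+1}\le(\vartheta+o(1))U_n+C_3\sigma_0^2$. On $\mathcal T$, use (2.6) and (2.4). This proves (a), and (b) follows by Markov's inequality.

For (c), at least $7N/8$ particles lie in the core and are not near. Every set of $\ell$ indices contains at least $\ell/2$ of them, and each has $B/a^j\ge M/C_1$. ∎

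## 3 Global convergence via power-law bursts

By Corollary 1(a), it remains to show that the swarm is rarely trapped. We bound from above the rate of passage from $\mathcal G$ to $\mathcal T$, and from below the rate of passage from $\mathcal T$ to $\mathcal G$.

### 3.1 Persistence at the minimizer

**Proposition 2.** Fix $k\ge1$ and $M\ge M_0$, and let $N$ be large, depending on $k$ and $M$. For a swarm started in $\mathcal G$ there is a stopping time $\zeta$ such that the swarm avoids $\mathcal T$ at all times $n<\zeta$, and

$$
\mathbf P(\zeta\le t)\le C_k(t+1)\sigma_0^{2k},\qquad\mathbf E\big[|m_n|^{2k};\,\zeta\ge n\big]\le C_k\sigma_0^{2k}.
$$

*Proof.* Partition the swarm into $k$ groups of size at least $N/(2k)$, with functionals $B^{(l)}$ and $U^{(l)}$. Let $\zeta$ be the first time at which $B^{(l)}>\eta r_1/C_1$ for every $l$.

Before $\zeta$, the core members of some group satisfy $|\mu^i|+a^i\le\eta r_1$. There are at least $\sqrt N$ of them, and they are near for every group with $B\ge r_1$. So no group is trapped, and neither is the whole swarm.

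Let $\Psi_n=\prod_l(U^{(l)}_n+H\sigma_0^2)$, with $H\ge1$ to be chosen. The variables $\hat U^{(l)}$ of Proposition 1 are conditionally independent. On the exceptional events we use (2.6) and Hölder's inequality. For $n<\zeta$ this gives

$$
\mathbf E_n\Psi_{n+1}\le\prod_l\big(\vartheta U^{(l)}_n+(C_3+H)\sigma_0^2\big)+o(1)\Psi_n .
$$

If some $U^{(l)}_n\ge H\sigma_0^2$, the product is at most $(1+C_3/H)^{k-1}(\vartheta_1+C_3/H)\Psi_n$. Choose $H=H(k)$ so that this factor is less than one. If all $U^{(l)}_n<H\sigma_0^2$, the product is at most $C_k\sigma_0^{2k}$. For large $N$ we therefore have

$$\mathbf E_n\Psi_{n+1}\le(1-c_k)\Psi_n+C_k\sigma_0^{2k}\qquad\text{on }\{n<\zeta\}.$$

Initially $B^{(l)}_0\le\sqrt{2k}\,B_0$, so $\Psi_0\le C_k\sigma_0^{2k}$ by (2.4). By induction, $\mathbf E[\Psi_n;\zeta\ge n]\le C_k\sigma_0^{2k}$ for all $n$. Both claims follow, since $\Psi_n\ge|m_n|^{2k}$ and $\Psi_\zeta\ge(\eta r_1/C_1)^{2k}$. ∎

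### 3.2 Escape from traps

Fix $p>\kappa$ and the expanding norm $|\cdot|_*$ of Lemma 1(c). With $\bar Z_n=\frac1N\sum_iZ^i_n$, define the width

$$
W_n=\sigma_0\vee\max_i|Z^i_n-\bar Z_n|_* .
$$

Since $m_n$ lies in the convex hull of the positions, $a^i_n\le CW_n$ for all $i$. The next lemma uses no other property of $m_n$.

**Lemma 4.** There is $h_1>1$ such that, for large $N$, every state satisfies $\|W_{n+1}\|_{p,n}\ge h_1W_n$.

*Proof.* Let $\delta\in(0,1)$ be small. Suppose first that at least $\delta N$ particles have $a^i_n\ge\delta W_n$, and form disjoint pairs among them. Independently, and with probability at least $c_\delta$, each pair separates so far that $W_{n+1}\ge4W_n$. For large $N$ some pair does so with probability at least $1/2$. Thus $\|W_{n+1}\|_{p,n}\ge2W_n$.

Otherwise $W_n>\sigma_0$, and $|m_n-\bar X_n|\le\frac1N\sum_ia^i_n\le C\delta W_n$. Choose $i$ such that $z=Z^i_n-\bar Z_n$ has $|z|_*=W_n$. Conditionally on $\mathcal F_n$, the vector $Z^i_{n+1}-\bar Z_{n+1}$ has the law of $Az+\sigma s\,\iota\xi$, where

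$$
s\ge(1-1/N)a^i_n\ge|\pi z|-C(\delta+1/N)W_n .
$$

The function $s\mapsto(\mathbf E|Az+\sigma s\,\iota\xi|_*^p)^{1/p}$ is $C$-Lipschitz. It is even and convex, hence nondecreasing for $s\ge0$. At $s=|\pi z|$ it is at least $\rho_*W_n$. Therefore $\|W_{n+1}\|_{p,n}\ge(\rho_*-C\delta-C/N)W_n$. Choose $\delta$ small, and then $N$ large. ∎

We now use Cramér's exponential change of measure to produce a burst that is comparable to the distance from $x^\star$.

**Lemma 5.** There are constants $R_2,c_2>0$ with the following property. Let $\epsilon_0>0$, let $N$ be large, and let $\sigma_0$ be small, depending on $N$ and $\epsilon_0$. From any state in $\mathcal T$, with probability at least $c\sigma_0^p$, the swarm reaches within $C\log(1/\sigma_0)$ steps a state with

$$
B\le R_2,\qquad\sigma_0\le\epsilon_0B,\qquad W\ge c_{N,\epsilon_0}B,\qquad\#\{j:\|Z^j\|\ge c_2B\}\ge7N/8. \tag{3.1}
$$

*Proof.* **Step 1: the relative width.** Let $A_0=A+\lambda\iota\pi$. If $w\ne0$, this map is diagonalizable with eigenvalues $1$ and $w$. If $w=0$, it is the identity of $\mathbb V$. So the norm $|z|_\circ=\sup_{k\ge0}|A_0^kz|$ satisfies $c|z|_\circ\le|A_0z|_\circ\le|z|_\circ$.

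Put $D_n=|\bar Z_n|_\circ$ and $\Xi_n=\max_i|\xi^i_n|$. Then $B_n\le C(D_n+W_n)$, and (2.1) gives

$$
W_{n+1}+|\bar Z_{n+1}-A_0\bar Z_n|_\circ\le C(1+\Xi_n)W_n. \tag{3.2}
$$

By (3.2) and Lemma 4, there is $H_N$ such that $\|W_{n+1}\mathbf 1_{\Xi_n\le H_N}\|_{p,n}\ge\frac{1+h_1}2W_n$.

Let $Y_n=W_n/D_n\in(0,\infty]$ and $T=\min\{n:Y_n\ge\epsilon\}$. Here $\epsilon$ is small, depending only on $N$ and $\epsilon_0$.

If $T=0$, then (3.1) already holds. Indeed $r_1\le B_0\le R_1$ and $W_0\ge c\epsilon B_0$. By Corollary 1(c) and Lemma 2(a), at least $7N/8$ particles satisfy $\eta B_0<|\mu^j_0|\le C(\|Z^j_0\|+\sigma_0)$.

Assume then that $T>0$, and note that $Y_0\ge c\sigma_0$. On $\{n<T,\ \Xi_n\le H_N\}$, (3.2) yields

$$
cD_n\le D_{n+1}\le(1+C_NY_n)D_n,\qquad Y_{n+1}\le C_NY_n. \tag{3.3}
$$

Consequently, for small $\epsilon$, we have $\|Y_{n+1}\mathbf 1_{\Xi_n\le H_N}\|_{p,n}\ge hY_n$ on $\{n<T\}$, where $h=(3+h_1)/4>1$.

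**Step 2: change of measure.** For an integer $t$, define a probability $\tilde{\mathbf P}$ on $\mathcal F_t$ by

$$
\frac{d\tilde{\mathbf P}}{d\mathbf P}=\prod_{n<T\wedge t}\frac{Y_{n+1}^p\mathbf 1_{\Xi_n\le H_N}}{\mathbf E_n[Y_{n+1}^p\mathbf 1_{\Xi_n\le H_N}]}.
$$

Where this density is nonzero, $Y_{T\wedge t}\le C_N\epsilon\le1$. The density is therefore at most $(Y_{T\wedge t}/Y_0)^p\le C\sigma_0^{-p}$.

On $\{n<T\}$ we have $\tilde{\mathbf E}_nY_{n+1}^{-p}\le(hY_n)^{-p}$. By Jensen's inequality, $\tilde{\mathbf E}_nY_{n+1}\ge hY_n$. These two bounds give

$$
\tilde{\mathbf P}(T>t)\le h^{-pt}(\epsilon/Y_0)^p,\qquad(h-1)\,\tilde{\mathbf E}\sum_{n<T\wedge t}Y_n\le\tilde{\mathbf E}Y_{T\wedge t}\le C_N\epsilon .
$$

Take $t=\lceil C\log(1/\sigma_0)\rceil$ and $\epsilon$ small. By Markov's inequality and (3.3), the event

$$\{T\le t,\quad D_T\le2D_0,\quad \epsilon\le Y_T\le C_N\epsilon\}$$

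has $\tilde{\mathbf P}$-probability at least $1/2$. Its $\mathbf P$-probability is thus at least $c\sigma_0^p$.

On this event $\sigma_0\le W_T\le C_N\epsilon D_T$. For small $\epsilon$, the quantities $B_T$, $D_T$ and all $\|Z^j_T\|$ are then comparable, with constants independent of $N$. This gives (3.1). ∎

Such a burst can remove the collapse of the whole swarm.

**Lemma 6.** There are constants $\epsilon_0,\Gamma>0$ such that, from any state satisfying (3.1), the swarm reaches $\{U\le\Gamma\}$ within three steps with probability at least $c_N$.

*Proof.* Start at time $0$ and write $B=B_0$. Put $v^j_n=|\mu^j_n|+a^j_n$ and

$$\mathcal S^j_n=\{1\le|\xi^j_n|\le2,\ \langle\xi^j_n,\mu^j_n\rangle\ge0\}.$$

This event has conditional probability at least $c$. On it, $cv^j_n\le|X^j_{n+1}|\le Cv^j_n$, and Lemma 2(a) gives $\|Z^j_{n+1}\|\le C(\|Z^j_n\|+\sigma_0)$. We also have the identities

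$$
A_0Z^j_n=\big(\mu^j_n-\lambda(m_n-X^j_n),\ wX^j_n\big),\qquad wX^j_n=(1+w)X^j_{n+1}-\pi A_0Z^j_{n+1}.
$$

Since $A_0$ is invertible, the first gives $\|Z^j_n\|\le C(v^j_n+|wX^j_n|)$. On $\mathcal S^j_n$, the second gives $|wX^j_n|\le C(v^j_n+v^j_{n+1})$. Hence

$$
\|Z^j_0\|\le C\|Z^j_1\|\le C(v^j_1+v^j_2)\qquad\text{on }\mathcal S^j_0\cap\mathcal S^j_1. \tag{3.4}
$$

In every state there are $i\ne j$ with $|\mu^i_n-\mu^j_n|+a^i_n+a^j_n\ge cW_n$. This is clear if $W_n=\sigma_0$. Otherwise, note that $Z^i_n-Z^j_n=(x,y)$ satisfies $|x|\le a^i_n+a^j_n$ and $\tau x-y=\mu^i_n-\mu^j_n$.

Let $\mathrm{diam}_n$ be the diameter of the set of positions, so that $W_n\ge c\,\mathrm{diam}_n$. Projection onto a line gives the Gaussian bound $\mathbf P(|u+s\xi|\le\delta(|u|+s))\le C\delta$. Thus $\mathbf P_n(\mathrm{diam}_{n+1}\le\delta W_n)\le C\delta$ for all $\delta>0$. Choose $\delta$ small, depending on $N$. With probability at least $c_N$, all the events $\mathcal S^j_0,\mathcal S^j_1$ occur and $\mathrm{diam}_1,\mathrm{diam}_2\ge c_NB$.

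By (3.4), there is then a time $n\in\{1,2\}$ at which:

- $B_n\le CB$;
- at least $7N/16$ particles have $v^j_n\ge cB$;
- some particle $i$ has $a^i_n\ge c_NB$.

In such a state $v^i_n\le C_NB$. So, with probability at least $c_N$, we have $|X^i_{n+1}|\le\epsilon_0B$ and $\mathcal S^j_n$ occurs for all $j\ne i$. Then $B_{n+1}\le CB$, $|m_{n+1}|\le2K\epsilon_0B$, and at least $\lceil N/4\rceil$ particles have $|X^j_{n+1}|\ge c_3B$. The constant $c_3$ does not depend on $N$ or $\epsilon_0$.

Take $\epsilon_0=\min\{1,c_3/(4K)\}$. Those particles then have $a^j_{n+1}\ge c_3B/2$. Hence $Q_{n+1}\le C$ and $U_{n+1}\le CR_2^2=:\Gamma$. ∎

The constant $\Gamma$ depends on neither $M$ nor $N$. We now fix $M\ge M_0$ with $r_1^2(M/C_1)^{\theta/2}\ge4\Gamma$, and choose $N$ afterwards.

**Proposition 3.** Let $p>\kappa$, let $N$ be large, and let $\sigma_0$ be small, depending on $N$. From any state in $\mathcal T$, the swarm reaches $\mathcal G$ within $C\log(1/\sigma_0)$ steps with probability at least $c_N\sigma_0^p$.

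*Proof.* By Lemmas 5 and 6 and the strong Markov property, it suffices to reach $\mathcal G$ from $\{U\le\Gamma\}$ with probability $1/2$. By Corollary 1, $U$ is a supermartingale up to time $S$, and $U\ge4\Gamma$ on $\mathcal T$. So the state at time $S$ lies in $\mathcal T$ with probability at most $1/4$. Also $\mathbf P(S>C\log(1/\sigma_0))\le1/4$. ∎

## 4 Error estimates for the particle scheme

### 4.1 Total error for a fixed swarm

**Theorem 1.** Assume (P) and Assumption 1, and let $p>\kappa$. There are constants $N_0$ and $C$, and for each $N\ge N_0$ a number $\bar\sigma_N>0$, with the following property. If $\sigma_0\le\bar\sigma_N$ and (2.2) holds, then for all initial data with $E_0<\infty$,

$$
\mathrm{Err}_n\le C\sigma_0^2\qquad\text{for all }n\ge\sigma_0^{-p}+C\log E_0 .
$$

*Proof.* **Step 1: returns to $\mathcal G$.** Fix $p'\in(\kappa,p)$. By Corollary 1(a), there is $b=C/\sigma_0\ge1$ such that

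$$
\mathbf E_0U_t\le\vartheta_1^tU_0+b\qquad(t\ge0). \tag{4.1}
$$

Apply Corollary 1(b), followed by Proposition 3 with exponent $p'$. From any state with $U\le8b$, the swarm visits $\mathcal G$ within $t_0=\lceil C\log(1/\sigma_0)\rceil$ steps with probability at least $\delta=c_N\sigma_0^{p'}$. We may assume $\vartheta_1^{t_0}\le1/4$.

Following the weighting in Hairer and Mattingly's proof of Harris' theorem [13], put $F=1+\delta U/(2b)$. We claim that

$$
\mathbf E_0\big[F_{t_0};\ \text{no visit to }\mathcal G\text{ in }[0,t_0]\big]\le(1-\delta/2)F_0 .
$$

Write $x=F_0-1$. If $U_0\le8b$, the left side is at most $1-\delta+x/4+\delta/2$. If $U_0>8b$, it is at most $1+x/4+\delta/2$, and $x>4\delta$. In both cases the claim follows.

By (2.4) and Lemma 2(a), $\mathbf EU_0\le CE_0/\sigma_0$. So (4.1) gives $\mathbf EU_s\le2b$ for $s\ge s_0=\lceil C\log E_0\rceil$. Let $t_1=\lfloor\sigma_0^{-p}/2\rfloor$. For $s\ge s_0$ and small $\sigma_0$, iterating the claim yields

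$$
\mathbf P\big(\text{no visit to }\mathcal G\text{ in }[s,s+t_1]\big)\le2(1-\delta/2)^{\lfloor t_1/t_0\rfloor}\le\sigma_0^3,
$$

because $p>p'$.

**Step 2: traps are rare.** Fix an integer $k$ with $2k\ge p+4$, and let $n\ge s_0+t_1$. Apply Proposition 2 from the first visit to $\mathcal G$ in $[n-t_1,n]$. For small $\sigma_0$,

$$
\mathbf P(\text{the swarm is in }\mathcal T\text{ at time }n)\le\sigma_0^3+C(t_1+1)\sigma_0^{2k}\le2\sigma_0^3 .
$$

**Step 3: conclusion.** For these $n$, Corollary 1(a) gives $\mathbf EU_{n+1}\le\vartheta_1\mathbf EU_n+C\sigma_0^2$. Hence, for all $n\ge s_0+2t_1$,

$$
\mathrm{Err}_n\le\mathbf EB_n^2\le\mathbf EU_n\le2b\,\vartheta_1^{t_1}+C\sigma_0^2\le C\sigma_0^2 .\qquad∎
$$

### 4.2 Optimality of the estimate

**Theorem 2.** (a) For every objective, $\mathrm{Err}_n\ge d\sigma^2\sigma_0^2$ for all $n\ge1$.

(b) Let $\gamma,\lambda$ be as in (P), but suppose $(1-1/N)d\sigma^2\Sigma\ge1$. Then $\sup_n\mathbf E|\bar X_n-x^\star|^2=\infty$, for every objective and every $\alpha$.

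(c) Assume (P) and (2.2). Suppose that, near some point $z\ne x^\star$, the function $\mathcal E-\mathcal E(z)$ satisfies both conditions of Assumption 1 centered at $z$. Let $2\le p<\kappa$. There are $r<|z-x^\star|/2$, $C$ and $N_0$ such that the following hold for $N\ge N_0$.

- If all particles start at rest at $z$, the probability that some particle leaves $\mathbb B(z,r)$ by time $t\ge1$ is at most $CNt\sigma_0^p$.
- If the pairs $(X^i_0,V^i_0)$ are i.i.d. with a fixed law of full support, then $\mathrm{Err}_n\ge c'$ for all small $\sigma_0$ and all $n\le\sigma_0^{-p}$. Here $c'>0$ depends on $N$ and the law, but not on $\sigma_0$ or $\alpha$.

*Proof.* Part (a) follows from (2.1) and $a^i_n\ge\sigma_0$.

For (b), take the quadratic form $P$ from the proof of Lemma 1. Put $F_n=\frac1N\sum_iP(Z^i_n-\bar Z_n)$ and $v_n=\frac1N\sum_i|X^i_n-\bar X_n|^2$. Since $\frac1N\sum_i(a^i_n)^2\ge v_n+\sigma_0^2$,

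$$
\mathbf E_nF_{n+1}=F_n-v_n+\Big(1-\frac1N\Big)d\sigma^2\Sigma\cdot\frac1N\sum_i(a^i_n)^2\ge F_n+\sigma_0^2 .
$$

As $F_n\le C(v_n+v_{n-1})$, the sequence $\mathbf Ev_n$ is unbounded. Finally, $\mathbf E_n|\bar X_{n+1}-x^\star|^2\ge d\sigma^2v_n/N$.

For (c), move $z$ to the origin and subtract $\mathcal E(z)$. For small $r$, redefine the objective outside $\mathbb B(0,r)$ as $(|x|/r)^2\mathcal E(rx/|x|)$. The new objective satisfies Assumption 1. The two dynamics agree until a particle leaves the ball, so we may work with the new one.

Start in $\mathcal G$, and use Proposition 2 with $2k\ge p$ together with the contracting norm of Lemma 1(c). By Minkowski's inequality, $u_n=\mathbf E[|Z^i_n|_*^p;\zeta\ge n]^{1/p}$ satisfies $u_{n+1}\le\rho_*u_n+C\sigma_0$. Markov's inequality and a union bound give

$$
\mathbf P(\text{exit by time }t)\le Ct\sigma_0^{2k}+CNt\big(\sigma_0+\max_i|Z^i_0|\big)^p. \tag{4.2}
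$$

The swarm at rest at the origin lies in $\mathcal G$, which proves the first claim.

For the second, let $u=\min(r_1^2,r^2/N)$. Fix a small $\delta>0$. With positive probability, all initial positions and velocities have norm at most $\delta$, and the positions are $\delta/N$-separated. If $\sigma_0\le\delta$, then $B_0\le C\delta$, and all amplitudes but one are at least $\delta/(2N)$. Hence $U_0\le CN\delta^2\le u/2$ for small $\delta$.

By Corollary 1(b), with conditional probability at least $1/2$ the swarm then reaches $\mathcal G$ while $U<u$. During this time $|X^i_n|^2\le NU_n<r^2$ for all $i$. In $\mathcal G$ we have $\max_i|Z^i|\le C_N\sigma_0$. Apply (4.2) with an exponent in $(p,\kappa)$. For small $\sigma_0$, no particle exits during $\sigma_0^{-p}$ further steps, with probability at least $1/2$. Every point of the ball is at distance at least $r$ from the true minimizer, and the claim follows. ∎

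**Remark 1 (Cost).** Take $N=N_0$ and $\sigma_0=\sqrt{\varepsilon/C}$ in Theorem 1. For any $p>\kappa$, the error is at most $\varepsilon$ at all times after $O(\varepsilon^{-p/2})$ evaluations of $\mathcal E$. Conversely, Theorem 2(a) and (c) show that a swarm started at $z$ needs $Nt\ge c\varepsilon^{-p/2}$ evaluations for any $p<\kappa$, whatever its size $N\ge N_0$.

For $\gamma=1$, the exponent solves $\mathbf E|(1-\lambda)u+\sigma\xi|^\kappa=1$, where $|u|=1$. By the strict Jensen inequality, $\kappa\to2$ as $d\sigma^2\uparrow\lambda(2-\lambda)$. The cost exponent $\kappa/2$ can thus be made arbitrarily close to $1$ in every dimension, although the constants depend on $d$.

### 4.3 Large swarms

If $N$ may depend on $\sigma_0$, logarithmic time is recovered.

**Proposition 4.** Assume (P), $\sigma_0\le1$ and $E_0<\infty$.

(a) Under Assumption 1 and (2.2), if $N\ge N_1(\sigma_0)$, then $\mathrm{Err}_n\le C\vartheta_1^nE_0/\sigma_0+C\sigma_0^2$ for all $n\ge0$.

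(b) Suppose only that $\mathcal E$ is continuous, has a unique minimizer, and satisfies $c|x|^2-C\le\mathcal E(x)\le C(1+|x|^2)$. Given $\sigma_0$, $n_T$ and $E_0$, there are $\alpha_0,c',C'>0$ such that, for all $N$ and all finite $\alpha\ge\alpha_0$,

$$
\mathrm{Err}_n\le C\rho^{2n}E_0+C\sigma_0^2+C'e^{-c'N}\qquad(n\le n_T).
$$

*Proof.* For (a), take $M\ge\max(M_0,C_1R_1/\sigma_0)$. Then (2.7) is impossible when $B\le R_1$, so $\mathcal T$ is empty. Iterate Corollary 1(a).

For (b), nonnegativity of relative entropy and Jensen's inequality give

$$
\sum_i\omega^i_n\mathcal E(X^i_n)\le-\frac1\alpha\log\Big(\frac1N\sum_ie^{-\alpha\mathcal E(X^i_n)}\Big)\le\frac1N\sum_i\mathcal E(X^i_n). \tag{4.3}
$$

Hence $|m_n|\le C(1+e_n)$. The first two bounds in (2.3) and the bound on the core use neither Assumption 1 nor the size of $N$. Therefore $\mathbf EB_n^3\le C^{n+1}E_0$.

Choose $C_*$, depending on $\sigma_0$, with $|x|^2\le\sigma_0^2+C_*\mathcal E(x)$ for all $x$. On $\{B_n\le R\}$, each core particle lands in $\{\mathcal E\le\sigma_0^2/C_*\}$ with probability at least $2q$, where $q=q(R,\sigma_0)>0$. By Hoeffding's inequality, at least $qN$ particles do so, except with probability $e^{-c'N}$. Then (4.3) gives $|m_{n+1}|^2\le3\sigma_0^2$ for $\alpha\ge\alpha_0:=C_*\sigma_0^{-2}\log(1/q)$.

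On the remaining event use Hölder's inequality, and take $R$ large. After renaming $c'$, we get $\mathbf E|m_{n+1}|^2\le4\sigma_0^2+C'e^{-c'N}$ for $n<n_T$. Insert this into

$$\|e_{n+1}\|_{L^2}\le\rho\|e_n\|_{L^2}+C(\sigma_0+\|m_n\|_{L^2})$$

and iterate. ∎

## References

[1] Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. arXiv:1802.03209.

[2] P. J. Brockwell, R. A. Davis. *Time Series: Theory and Methods.* Springer, 1991.

[3] P. Bianchi, R.-A. Dragomir, V. Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.

[4] T. Blackwell, D. Bratton. Examination of particle tails. *J. Artif. Evol. Appl.* (2008), 893237.

[5] G. Borghi, H. Huang, D. Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696.

[6] J. Byeon, S.-Y. Ha, J.-H. Won. Discrete consensus-based optimization. arXiv:2403.03430.

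[7] D. Buraczewski, E. Damek, T. Mikosch. *Stochastic Models with Power-Law Tails.* Springer, 2016.

[8] M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

[9] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34 (2024).

[10] N. Gerber, F. Hoffmann, D. Kim, U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669.

[11] S. Grassi, L. Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. *Math. Models Methods Appl. Sci.* 31 (2021).

[12] S.-Y. Ha, F. Hoffmann, D. Kim. Uniform-in-time propagation of chaos for kinetic consensus-based optimization. arXiv:2605.20697.

[13] M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63 (2011).

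[14] K. Haug. Quantitative mean-field limits for recent variants of consensus-based optimization. arXiv:2610.02901.

[15] M. Herty, H. Huang, H. Kouhkouh. Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces. arXiv:2608.23066.

[16] J. M. Herrmann, A. Erskine, T. Joyce. Critical parameters in particle swarm optimisation. arXiv:1511.06248.

[17] H. Huang, J. Qiu, K. Riedl. On the global convergence of particle swarm optimization methods. *Appl. Math. Optim.* 88 (2023).

[18] M. Jiang, Y. P. Luo, S. Y. Yang. Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm. *Inform. Process. Lett.* 102 (2007).

[19] J. Kennedy, R. Eberhart. Particle swarm optimization. *Proc. IEEE ICNN* (1995).

[20] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131 (1973).

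[21] P. K. Lehre, C. Witt. Finite first hitting time versus stochastic convergence in particle swarm optimisation. arXiv:1105.5540.

[22] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27 (2017).

[23] R. Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. *IEEE Trans. Evol. Comput.* 13 (2009).

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 1.* These arguments are standard for random matrix products (see [7]). We give them for completeness.

(a) The first two conditions in (P) say that the roots of $t^2-\tau t+w$ lie in the open unit disk. So $P(z)=\sum_{k\ge0}|\pi A^kz|^2$ converges. It is positive definite, and $P(Az)=P(z)-|\pi z|^2$.

The ratio $P(\iota x)/|x|^2$ is the stationary variance of the scalar recursion $x_{k+1}=\tau x_k-wx_{k-1}+\xi_k$. By the Yule–Walker equations [2], it equals

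$$\frac{1+w}{(1-w)((1+w)^2-\tau^2)}=\Sigma .$$

For $z=(x,y)$ we thus have $\mathbf EP(\mathcal Az)=P(z)-2\epsilon|x|^2$, where $2\epsilon=1-d\sigma^2\Sigma>0$. The norm defined by $\|z\|^2=P(z)+\epsilon|y|^2$ then satisfies $\mathbf E\|\mathcal Az\|^2\le\|z\|^2-\epsilon|z|^2$.

(b) The limit $\Lambda$ exists by submultiplicativity. It is convex, $\Lambda(0)=0$, and $\Lambda(2)<0$ by (a). For $p\ge1$, convexity and symmetry give $\mathbf E|\pi\mathcal Az|^p\ge\mathbf E|\sigma\xi|^p\,|\pi z|^p$. Hence $\Lambda(p)\ge\log\mathbf E|\sigma\xi|^p$, which tends to infinity with $p$. So $\Lambda$ has a unique positive zero $\kappa>2$. It is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$.

(c) If $p<\kappa$, there is $T$ with $\mathbf E|\Pi_Tz|^p\le\frac12|z|^p$ for all $z$.

If $p>\kappa$, let $s_n$ be the maximum over the unit sphere of the seminorm $\nu_n(z)=(\mathbf E|\Pi_nz|^p)^{1/p}$. Then $s_n\to\infty$. By the Hahn–Banach theorem, $\nu_n(z)\ge s_n|\langle u_n,z\rangle|$ for some unit vector $u_n\in\mathbb V$.

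For $z\ne0$ we have $\pi\Pi_1z\ne0$ almost surely. The next two positions therefore have a joint density, and $\Pi_3z$ has a density on $\mathbb V$. By continuity and compactness, $\mathbf E|\langle u,\Pi_3z\rangle|^p\ge c$ for all unit vectors $u,z\in\mathbb V$. Thus $\mathbf E|\Pi_{n+3}z|^p\ge cs_n^p|z|^p$, and there is $T$ with $\mathbf E|\Pi_Tz|^p\ge2|z|^p$ for all $z$.

In both cases put $|z|_*^p=\sum_{n=0}^{T-1}\mathbf E|\Pi_nz|^p$. This defines a norm with

$$\mathbf E|\mathcal Az|_*^p-|z|_*^p=\mathbf E|\Pi_Tz|^p-|z|^p.$$

Equivalence of norms completes the proof. ∎

*Proof of Lemma 2.* We omit the time index. The function $\phi(r)/r$ is nondecreasing, and (2.2) implies

$$
\alpha\phi(r)\ge N^4r^2/\sigma_0^2\qquad(r\ge\sigma_0). \tag{A.1}
$$

For each $i$ we have $\phi(|g|)\le L^2\phi(|X^i|)\le\phi(L^2|X^i|)$. This proves the bound on $g$, and with it the lemma for $\alpha=\infty$. For finite $\alpha$, put $G_j=\alpha(\mathcal E(X^j)-\mathcal E(g))$, so that $\omega^j\le e^{-G_j}$.

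(a) We have $\sum_j\omega^jG_j\le\sum_j\omega^j\log(1/\omega^j)\le\log N$. With $s=\sigma_0+\min_i|X^i|$, (A.1) then gives $\sum_j\omega^j\mathcal E(X^j)\le2L\phi(s)$. Since $|x|\le s+Ls\,\mathcal E(x)/\phi(s)$ for every $x$, we obtain $|m|\le3L^2s$.

(b) Say that $j$ is *tied* with $i\ne j$ if

$$
X^j\in\mathcal R,\qquad|X^j|\ge\sigma_0,\qquad0\le\alpha\big(\mathcal E(X^j)-\mathcal E(X^i)\big)\le N|X^j|/\sigma_0 .
$$

Fix $X^i$. A ray from the origin meets $\mathcal R\cap\{|x|\ge\sigma_0\}$ in at most two intervals. On each of them $\alpha\,\partial_r\mathcal E\ge N^4r/(L\sigma_0^2)$, by (A.1). Two tied positions at radii $r<r'$ in the same interval therefore satisfy

$$\frac{N^4r'(r'-r)}{2L\sigma_0^2}\le\frac{Nr'}{\sigma_0}.$$

So the tied positions meet each ray in a set of length at most $4L\sigma_0/N^3$.

The conditional density $\varphi$ of $X^j$ is Gaussian, with standard deviation at least $\sigma\sigma_0$. Bounding a supremum by the integral of the derivative gives

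$$
\int_{\mathbb S^{d-1}}\sup_{r>0}r^{d-1}\varphi(ru)\,du\le\int_{\mathbb R^d}\Big(|\nabla\varphi|+\frac{d-1}{|x|}\varphi\Big)dx\le\frac C{\sigma_0}.
$$

By polar coordinates, each ordered pair is tied with probability at most $C/N^3$. Hence no pair is tied, except with probability $C/N$.

Suppose that no pair is tied and that $g$ is as in (b). Let $j$ be an index other than the best one, with $|X^j|\ge\sigma_0$. We claim that $G_j\ge N|X^j|/\sigma_0$. For $X^j\in\mathcal R$ this is the absence of ties. If $X^j\notin\mathcal R$, then $|g|\le L^2R_0$, so we must be in the case $|g|\le r_0/K\le|X^j|/K$. Then $G_j\ge\alpha\phi(|X^j|)/(2L)$, and (A.1) proves the claim.

Since $\omega^j\le e^{-G_j}\le1/G_j$, every index other than the best satisfies $\omega^j|X^j|\le\omega^j\sigma_0+\sigma_0/N$. Finally $|X^j-g|\le2L^2|X^j|$, and summing over $j$ gives $|m-g|\le4L^2\sigma_0$. ∎
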